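# A Short Proof of the Sensitivity and Privacy Guarantees for the Network Principal Component

Claude

*Autonomous unpublished manuscript*

## Abstract

The principal component (PC) of an adjacency matrix is a standard tool for finding central vertices and dense subgraphs, but publishing it can expose individual edges. Khayatian, Vullikanti and Konar release it under edge differential privacy by Propose-Test-Release (PTR). Their analysis rests on a bound for the local sensitivity of the PC at a given distance from the input graph. We derive this bound from one differential inequality, obtained by switching edges on and off continuously. The proof avoids the Davis–Kahan theorem, needs weaker hypotheses, and removes one of the two terms in the bound. Their privacy guarantee then follows in a few lines, with the same budget, for any proposed sensitivity bound fixed in advance. We also show that privacy fails if the proposed bound is computed from the graph by the rule in their pseudocode.

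## 1 Introduction

**Background:** The leading eigenvector $v$ of a graph's adjacency matrix ranks the vertices by centrality, and its largest entries often span a dense subgraph. When the edges are confidential, $v$ must be perturbed before release. The noise required depends on how far one edge can move $v$, which is called the local sensitivity $\mathsf{LS}_v$.

**Differential privacy:** On many networks $\mathsf{LS}_v$ is far below its worst-case value. Khayatian, Vullikanti and Konar (2025), henceforth KVK, exploit this with a PTR algorithm. Let $g$ be the spectral gap of a graph $G$, and let $c$ be the Euclidean norm of the two largest entries of its PC. Let $G'$ differ from $G$ in $d$ edges. Their central estimate (KVK, Theorem 2) says that if

$$\textbf{(A1)}\ \ g>2(\sqrt2+1)\qquad\text{and}\qquad\textbf{(A2)}\ \ d<\Bigl(1-\tfrac1{\sqrt2}\Bigr)g,$$

then

$$\mathsf{LS}_v(G')\le\theta_G(d):=\frac{2}{g-d}\Bigl(\frac{2d}{g}+c\Bigr).\tag{1}$$

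They use it to show that their algorithm is $(\epsilon_0+\epsilon_1+\epsilon_2,\ \delta_0+\delta)$-differentially private (KVK, Theorem 3).

Their proof of (1) applies the Davis–Kahan theorem twice, imports a lemma on the gap, and then reconciles the side conditions of these three steps. The privacy proof adds a separate statistic for graphs with a small gap and a case analysis at the boundary between the two regimes.

**Contributions:** We prove both results by a shorter route, using no lemma from KVK.

**(1)** We move from $G$ to $G'$ continuously. The distance $r(s)$ travelled by the PC up to time $s$ satisfies $(g-s)\dot r\le c+r$. Integrating gives (1) without the term $2d/g$ (Theorem 1). There are no intermediate perturbation bounds, so there are no side conditions to reconcile.

**(2)** Privacy needs only the case $d=0$ and one comparison of fractions (Lemma 2 and Theorem 2). One statistic serves all graphs, so the boundary analysis disappears.

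**(3)** The argument supplies two steps missing from the original. KVK take the unit sensitivity of the gap from a lemma about covariance matrices, whose proof gives only the constant $2$ for graphs. They also assert without proof that their test statistic has unit sensitivity. These steps are Lemmas 1 and 2 below.

As in KVK's proof, we treat the proposed bound $\beta$ as a constant. Their pseudocode instead computes $\beta$ from the private graph. Proposition 1 shows that the privacy claim is false under that reading.

## 2 Related Work

We review earlier work on private principal components, and then the origins of the two techniques used here.

**Private principal component analysis:** Dwork et al. (2014) apply PTR to the eigengap of a covariance matrix. Gonen and Gilad-Bachrach (2018) use smooth sensitivity, and they prove the gap lemma cited by KVK. Its proof needs each changed record to have trace norm at most $1$, whereas an edge has trace norm $2$. For general matrices, d'Orsi and Novikov (2025) calibrate noise to the gap and the coherence, using the theorems of Wedin and Weyl. Sensitivity of order $c/g$ also underlies their analysis, but their algorithm is different and uses gap sensitivity $2$.

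**Continuous perturbations:** The first-order formulas for eigenpairs are classical (Kato, 1976). Dalfó, Fiol and Garriga (2012) insert an edge continuously and solve a differential inequality for the spectral radius. We apply their device to the gap and the eigenvector. In the privacy literature, Mangoubi and Vishnoi (2023) use a random matrix path to analyze utility.

**Propose-Test-Release:** PTR is due to Dwork and Lei (2009), and Appendix E follows their argument. KVK build on the variant of Li, Nguyen and Vullikanti (2024), which tests a lower bound on the distance to instability. The inequality $\theta_{G'}(k)\le\theta_G(k+1)$ behind Lemma 2 is the defining property of the ladder functions of Zhang et al. (2015).

## 3 Preliminaries

**Differential privacy on graphs:** All graphs are simple and undirected, on a fixed set of $n\ge2$ vertices. The distance $d(G,G')$ counts the edges in which two graphs differ. We write $G\sim G'$, and call the graphs neighbors, when it equals $1$.

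**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal A(G)\in O]\le e^\epsilon\Pr[\mathcal A(G')\in O]+\delta$$
for all $G\sim G'$ and all events $O$.

**Principal components:** Let $A$ be symmetric with nonnegative entries. By Perron–Frobenius, its largest eigenvalue $\lambda$ is also largest in modulus, and it has a nonnegative unit eigenvector $v$. Let $\rho$ be the largest modulus among the other $n-1$ eigenvalues, and put

$$g=\lambda-\rho,\qquad c=\max_{i\ne j}\sqrt{v_i^2+v_j^2}\le1.$$

These are KVK's $\mathsf{GAP}$ and $c_\pi$. The vector $v$ is unique when $g>0$; otherwise fix any choice. Unprimed symbols refer to the adjacency matrix of $G$, and primed ones to that of $G'$.

**Function sensitivity:** In the Euclidean norm, $\mathsf{LS}_v(G)=\max_{G'\sim G}\|v-v'\|$. The adjacency matrices of neighbors differ by a matrix $E=\pm(e_ie_j^T+e_je_i^T)$ with $i\ne j$. Every such $E$ has operator norm $1$ and satisfies $\|Ev\|\le c$.

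## 4 Analyzing sensitivity along a path of graphs

We change an edge by moving its weight between $0$ and $1$ at unit speed. Weyl's inequality would let the gap change at speed $2$. The zero diagonal of an adjacency matrix halves this.

**Lemma 1.** *Let $G\sim G'$ and $E=A'-A$. The gap of $A+sE$ is a $1$-Lipschitz function of $s\in[0,1]$. In particular, $|g-g'|\le1$.*

*Proof.* The proof is in Appendix B. ∎

The constant is attained by deleting an edge from a clique (Appendix G). With the gap under control, we can bound the speed of the PC along the whole path.

**Theorem 1.** *Let $d=d(G,G')$. If $d+1<g$, then*

$$\mathsf{LS}_v(G')\le\frac{cg}{(g-d)(g-d-1)}.\tag{2}$$

*If $d+1\le g/2$, and in particular under (A1) and (A2), then*

$$\mathsf{LS}_v(G')\le\frac{2c}{g-d}\le\theta_G(d).$$

*Proof.* The proof is in Appendix C. ∎

This contains Theorem 2 of KVK, and the case $d=0$ contains their Theorem 1. The term $2d/g$ that we remove dominates (1) whenever $c\ll d/g$, as happens when the PC is spread over many vertices.

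## 5 The Propose-Test-Release Mechanism

Fix $\beta,\mu,\epsilon_0,\epsilon_1,\epsilon_2>0$ and $\delta\in(0,1)$, independently of the edges. Put $t=2(\sqrt2+1)$.

**• Construction of $\phi(\cdot)$:** Call an integer $k\ge0$ *safe* for $G$ if $k+1\le g/2$ and $\theta_G(k)<\beta$. Let $\phi(G)$ be the number of safe integers. Solving $\theta_G(k)<\beta$ for $k$ gives

$$\phi(G)=\min\bigl\{\max(\lceil\tau\rceil,0),\ \lfloor g/2\rfloor\bigr\},\qquad \tau=\frac{\beta g^2-2gc}{4+\beta g}.$$

KVK's statistic is $\lceil\tau\rceil$. Their Theorem 4 gives its range of validity, which is equivalent to $0<\tau<(1-1/\sqrt2)g$. In that range, with $g\ge t$, we have $\lceil\tau\rceil<g/2$, so the two statistics are equal. The truncations extend the statistic to all graphs while using $\theta_G$ only where it is known to bound the sensitivity.

**• Analyzing the sensitivity of $\phi(\cdot)$:** PTR needs two properties of the statistic. Neither requires an assumption on the gap.

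**Lemma 2.** *Let $G\sim G'$. Then $|\phi(G)-\phi(G')|\le1$. If $\phi(G)>0$, then $\|v-v'\|<\beta$.*

*Proof.* The proof is in Appendix D. ∎

**• Privacy of the algorithm:** KVK's mechanism has three phases.

> **Algorithm 1 (KVK).**
>
> *Phase I.* Draw $Z$ with density proportional to $e^{-\epsilon_0|z-\mu|}$ on $[0,2\mu]$. Set $y=g-t-Z$.
>
> *Phase II.* Set $S=2+(2-\sqrt2)\mu$ if $|y|<1$, and $S=1$ otherwise. Set $\hat\phi=\mathbf 1_{\{y\ge0\}}\phi(G)+\mathrm{Lap}(S/\epsilon_1)$.
>
> *Phase III.* If $\hat\phi<S\ln(1/\delta)/\epsilon_1$, return "No Response". Otherwise return $v+\mathcal N(0,\sigma^2I)$ scaled to unit length, where $\sigma^2=2\beta^2\ln(2/\delta)/\epsilon_2^2$.

Like KVK, we take the two noise distributions to be calibrated:

- **(N1)** Subtracting $Z$ is $(\epsilon_0,\delta_0)$-DP for scalars that differ by at most $1$.
- **(N2)** Adding $\mathcal N(0,\sigma^2I)$ is $(\epsilon_2,\delta)$-DP for vectors at distance at most $\beta$.

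These conditions involve only the parameters, and not the graph. Appendix F verifies them, with KVK's value of $\delta_0$, when $(\mu-1)\epsilon_0\ge\ln2$, $\epsilon_2\le3$ and $\delta\le1/3$. This range includes the values in their main experiments.

**Theorem 2.** *Under (N1) and (N2), Algorithm 1 is $(\epsilon_0+\epsilon_1+\epsilon_2,\ \delta_0+\delta)$-DP on the set of all graphs, even if $y$ and $\hat\phi$ are published.*

*Proof.* The proof is in Appendix E. ∎

The proof uses only that $S\ge1$ and that $S$ is determined by $y$. One may therefore take $S=1$ throughout.

**• Selecting $\beta$:** After stating their privacy theorem, KVK suggest the choice

$$\beta=\theta_G(T),\qquad T=(p+S)\ln(1/\delta)/\epsilon_1,\qquad p\in(0,1],\tag{3}$$

and their pseudocode adopts it. The noise level then depends on the edges, and this can be detected from the output.

**Proposition 1.** *Fix the other parameters and choose $\beta$ by (3). For every finite $\epsilon$ and every $\delta'<1/2$, there are neighboring graphs on which the output of Algorithm 1 violates $(\epsilon,\delta')$-DP.*

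*Proof.* The proof is in Appendix G. ∎

So $\beta$ should be fixed in advance, or estimated privately with its own budget.

## 6 Conclusions

We analyzed the network PC by following it along a path of weighted graphs. The gap moves at speed at most $1$, and the PC obeys a linear differential inequality. These two facts give a stronger form of KVK's sensitivity theorem, and their privacy theorem for every fixed proposed bound. The whole argument is in Appendices A–E. The last two appendices concern only the choice of parameters.

## A Supporting Facts

We use two textbook facts. The first is qualitative and serves only to justify differentiation.

**Fact 1** (Rellich; see Kato, 1976, Chapter II, §6). *For real symmetric $A$ and $E$, the eigenvalues of $A_s=A+sE$ and an orthonormal basis of eigenvectors can be chosen as real-analytic functions of $s\in\mathbb R$.*

Let $(\nu,u)$ be one of these eigenpairs. Differentiating $A_su=\nu u$ and $\|u\|^2=1$ gives

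$$(\nu I-A_s)\dot u=Eu-\dot\nu u,\qquad \dot u\perp u,\qquad \dot\nu=u^TEu,\tag{4}$$

where the last identity is the inner product of the first with $u$.

**Fact 2** (see Dwork and Roth, 2014, §3.3 and Appendix B). *Fix a pair of inputs.*

- *(a) Adding $\mathrm{Lap}(S/\epsilon)$ to a statistic whose two values differ by at most $S$ is $(\epsilon,0)$-DP on the pair.*
- *(b) Suppose one mechanism is $(\epsilon,\delta)$-DP on the pair, and a second is $(\epsilon',\delta')$-DP on the pair for each fixed output of the first. Then their joint output is $(\epsilon+\epsilon',\delta+\delta')$-DP on the pair.*

## B Proof of Lemma 1

Two distinct analytic functions agree at only finitely many points of $[0,1]$. Apply this to the eigenvalues of $A_s$ and their negatives. It splits $[0,1]$ into finitely many intervals, on each of which the gap is $g_s=\lambda-\kappa\nu$. Here $(\lambda,v)$ and $(\nu,u)$ are two fixed eigenpairs from Fact 1, $\kappa$ is a fixed sign, and $\rho=\kappa\nu$. By (4),

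$$|\dot g_s|=2\,|v_iv_j-\kappa\,u_iu_j|.$$

Since $g_s$ is continuous, it suffices to bound this by $1$. Let $P=vv^T+uu^T$, an orthogonal projection.

**Case 1: $\kappa=-1$.** Here $|\dot g_s|=|2P_{ij}|\le1$, because $2P_{ij}$ is an entry of the orthogonal matrix $2P-I$.

**Case 2: $\kappa=1$.** Comparing eigenvalues gives $2\rho P\preceq A_s+\rho I$. As $A_s$ has trace zero, $\rho>0$ unless $A_s=0$, which happens for at most one $s$. The diagonal of $A_s$ vanishes, so $P_{ii},P_{jj}\le1/2$. Hence $|\dot g_s|\le P_{ii}+P_{jj}\le1$. ∎

## C Proof of Theorem 1

Let $G''\sim G'$. Move from $G$ to $G'$ and then to $G''$, changing one edge weight at a time at unit speed. This gives matrices $A_s$ for $0\le s\le d+1$. By Lemma 1, the gap of $A_s$ is at least $g-s>0$. So the top eigenvalue $\lambda_s$ is simple, and by Fact 1 the PC $v_s$ is continuous and piecewise smooth.

Let $r(s)=\int_0^s\|\dot v_x\|\,dx$, and let $E=\dot A_s$ be the matrix of the current edge. By (4),

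$$(g-s)\|\dot v_s\|^2\le\dot v_s^T(\lambda_sI-A_s)\dot v_s=\dot v_s^TEv_s\le\|\dot v_s\|\,\|Ev_s\|.$$

Also $\|Ev_s\|\le\|Ev_0\|+\|v_s-v_0\|\le c+r$. Therefore

$$(g-s)\,\dot r\le c+r.$$

This says that $(g-s)(c+r)$ is nonincreasing, so it is at most its initial value $cg$. Hence $\dot r\le cg/(g-s)^2$, and

$$\|v_{d+1}-v_d\|\le\int_d^{d+1}\frac{cg}{(g-s)^2}\,ds=\frac{cg}{(g-d)(g-d-1)}.$$

This proves (2). If $d+1\le g/2$, the right side is at most $2c/(g-d)$. Finally, (A1) is the inequality $1<(1/\sqrt2-1/2)g$, and adding it to (A2) gives $d+1<g/2$. ∎

## D Proof of Lemma 2

If $\phi(G)>0$, then $0$ is safe for $G$, because $\theta_G$ is increasing. So $g\ge2$, and (2) with $d=0$ gives

$$\|v-v'\|\le\frac{c}{g-1}\le\frac{2c}{g}=\theta_G(0)<\beta.$$

Now let $k\ge0$ and suppose that $k+1$ is safe for $G$, so that $2k+4\le g$. We have $g'\ge g-1$ by Lemma 1, and $c'\le c+\|v-v'\|\le cg/(g-1)$. Thus $k+1\le g'/2$, and

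$$\theta_{G'}(k)\le\frac{2}{g-1-k}\cdot\frac{2k+cg}{g-1}\le\frac{2}{g-1-k}\cdot\frac{2k+2+cg}{g}=\theta_G(k+1)<\beta.$$

The second inequality is equivalent to $2k+cg\le2(g-1)$, which holds because $2k\le g-4$ and $c\le1$. So $k$ is safe for $G'$. It follows that $\phi(G')\ge\phi(G)-1$, and exchanging the graphs completes the proof. ∎

## E Proof of Theorem 2

By Lemma 1 and (N1), $y$ is $(\epsilon_0,\delta_0)$-DP. By Fact 2(b), it suffices to show that Phases II and III are $(\epsilon_1+\epsilon_2,\delta)$-DP for each fixed $y$.

Fix $y$ and $G\sim G'$. Both runs use the same $S\ge1$, so $\hat\phi$ is $(\epsilon_1,0)$-DP by Lemma 2 and Fact 2(a).

**Case 1: $\phi(G)>0$.** Lemma 2 gives $\|v-v'\|<\beta$. By (N2), Phase III is $(\epsilon_2,\delta)$-DP on this pair for each fixed $\hat\phi$, since normalization is post-processing. Fact 2(b) gives the claim.

**Case 2: $\phi(G)=0$.** The run on $G$ responds with probability $\Pr[\mathrm{Lap}(1)\ge\ln(1/\delta)]=\delta/2$. For any event $O$, the event "$O$ and no response" is determined by $\hat\phi$. Hence

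$$\Pr_G[O]\le\Pr_G[O\text{ and no response}]+\delta/2\le e^{\epsilon_1}\Pr_{G'}[O]+\delta/2.\qquad∎$$

## F Calibrating the noise

**Condition (N1).** This is the truncated Laplace calculation of Geng et al. (2018). Let $\mu\ge1$. The density of $Z$ and its shift by at most $1$ have ratio at most $e^{\epsilon_0}$ on their common support. The mass outside that support is at most

$$\Pr[Z\le1]=\frac{e^{-(\mu-1)\epsilon_0}(1-e^{-\epsilon_0})}{2(1-e^{-\mu\epsilon_0})}.$$

KVK take $\delta_0=\frac12e^{-(\mu-1)\epsilon_0}(1-e^{-\mu\epsilon_0})$. This is at least $\Pr[Z\le1]$ when $(\mu-1)\epsilon_0\ge\ln2$, since then

$$(1-e^{-\mu\epsilon_0})^2\ge1-2e^{-\mu\epsilon_0}\ge1-e^{-\epsilon_0}.$$

**Condition (N2).** Put $L=\sqrt{2\ln(2/\delta)}$ and $a=L-\epsilon_2/(2L)$. For a shift of length at most $\beta$, the log-likelihood ratio has distribution $\mathcal N(h^2/2,h^2)$ with $h\le\epsilon_2/L$. It exceeds $\epsilon_2$ with probability at most $\Pr[\mathcal N(0,1)>a]$. If $\epsilon_2\le3$ and $\delta\le1/3$, then $a>1$, and this probability is at most

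$$\frac{e^{-a^2/2}}{\sqrt{2\pi}}\le\frac{\delta}{2}\cdot\frac{e^{3/2}}{\sqrt{2\pi}}<\delta.$$

This gives (N2). Some restriction on $\epsilon_2$ is inherent in this classical choice of $\sigma$ (Balle and Wang, 2018).

## G Proof of Proposition 1

Let $G$ consist of a clique on $m$ vertices and $N$ isolated vertices. Obtain $G'$ by deleting one edge. Then $g=m-2$ and $c=\sqrt{2/m}$.

Apart from $0$ and $-1$, the eigenvalues of $G'$ are the two roots of $x^2-(m-3)x-2(m-2)$. The smaller root is below $-1$, so $g'$ is the sum of the roots: $g'=m-3=g-1$. Also $c'\ge c$, because $v'$ is a unit vector supported on $m$ vertices.

For large $m$, both runs always have $y>1$, so $S=1$ and $\phi=\lceil T\rceil$. Each therefore responds with probability at least $1/2$. By (3),

$$\frac1\beta-\frac1{\beta'}=\frac{g-T}{2(2T/g+c)}-\frac{g-1-T}{2(2T/g'+c')}\ge\frac1{2(2T/g+c)}.$$

Hence $D:=1/\sigma-1/\sigma'$, which does not depend on $N$, tends to infinity with $m$.

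A response on $G$ is a positive multiple of $v/\sigma+\xi$, where $\xi$ is a standard Gaussian vector. On $G'$ it is a positive multiple of $v'/\sigma'+\xi$. Given a response $w$, let $W$ be $\langle w,v\rangle$ divided by the root mean square of $w$ on the isolated vertices. As $N\to\infty$, the law of large numbers shows that $W$ tends in distribution to $\mathcal N(1/\sigma,1)$ on $G$, and to $\mathcal N(\langle v,v'\rangle/\sigma',1)$ on $G'$. The second mean is at most $1/\sigma-D$.

Consider the event that the algorithm responds and $W>1/\sigma-D/2$. With $\Phi$ the standard normal distribution function, its limiting probability is at least $\Phi(D/2)/2$ on $G$ and at most $\Phi(-D/2)$ on $G'$. These bounds tend to $1/2$ and $0$ as $m\to\infty$. Taking $m$ and then $N$ large violates $(\epsilon,\delta')$-DP. ∎
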